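# A Time–Inflation Trade-off for Contractors Based on Interval Taylor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval Taylor form relaxes a constraint system on a box into a union of $2^n$ polytopes, whose hull is NP-hard to compute. We determine the cost of approaching this hull. A contractor has *inflation* $r$ if it contracts at least as much as the exact hull would with interval derivatives $r$ times wider.

For any system of equalities and inequalities with rational Taylor data on a bounded box, and any integer $1\le r\le n$, a random walk on the corners achieves inflation $r$ in time $2^{O(n/r)}$ times a polynomial. Its probability of losing a solution can be made arbitrarily small. The exponent is optimal under the randomized Exponential Time Hypothesis for $r=o(n/\log n)$. Under this hypothesis, the best inflation attainable in randomized polynomial time is therefore $\Theta(n/\log n)$.

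We also give deterministic contractors, which never lose a solution. For data of polynomial size, they run in time $2^{\tilde O(n/\sqrt r)}$ on any system, and in polynomial time for $r=2n$. For square systems of equations without domain constraints, whose inflated matrix is regular, the time drops to $r^{O(n/r)}$ times a polynomial. The last two results hold up to a prescribed tolerance.

**Key-words:** intervals, Taylor, contractor, interval linear systems, complexity

## 1 Motivation

Interval solvers reduce a box by replacing the constraints with their first-order interval Taylor forms. When the expansion point is interior, the resulting set is polyhedral in each of the $2^n$ quadrants around this point [13, 21], but it is not convex. Its hull is the best box that can be deduced from the form, and computing it is NP-hard [19].

Araya, Trombettoni and Neveu [2], following Lin and Stadtherr, avoid the difficulty by expanding at corners. Their `X-Newton` contractor needs only linear programs (LPs), and it accepts inequalities and non-square systems. It pays for convexity with a larger relaxation. Hladík and Horáček [17] extended the construction to other expansion points. One can therefore choose between a polynomial contractor of unknown quality and an exact contractor of exponential cost. This paper asks what lies in between: how close to the exact hull can one get in a given time?

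Earlier guarantees mostly concern a special case, the regularity of a square interval matrix. Rump [23] proved that midpoint preconditioning loses a factor at most $(3+2\sqrt2)n$ on the radii. Zhang [28] reduced the factor to $n$ using Ball's plank theorem. Hartman and Hladík [16] obtained a constant factor when all radii are equal.

On the negative side, regularity testing is NP-hard [22], and Coxson and DeMarco [9] excluded factors close to 1. Fu [12] excluded every finite factor for the real structured singular value, where a parameter may occur in several entries. We know of no published trade-off for the general systems that a contractor must handle.

### Contributions

We measure a contractor by the factor $r$ by which the radii of the derivatives must be inflated to account for its result. In the table, $L$ is the bit length of the input and factors polynomial in $L$ are omitted. The third and fourth lines hold up to a tolerance.

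| Systems | Contractor | Inflation | Time | Statement |
|---|---|---|---|---|
| any, bounded box | randomized | $r\le n$ | $2^{O(n/r)}$ | Theorem 2 |
| any, bounded box | deterministic | $r\le n$ | $L^{O(n/\sqrt r+\sqrt{n\log L})}$ | Theorem 3 |
| any, bounded box | deterministic | $2n$ | polynomial | Proposition 1 |
| square, no box, regular after inflation | deterministic | $2\le r\le n$ | $r^{O(n/r)}$ | Theorem 4 |

Section 3 shows that the first line is optimal under the randomized Exponential Time Hypothesis. Section 4 presents the randomized contractor. Section 5 and Appendix A present the deterministic ones.

The walk descends from Schöning's algorithm for SAT [24], and more directly from work of Brakensiek and Guruswami [7]. They use an LP-guided walk to find nearly Boolean solutions of a linear program that has a Boolean one. In their setting only one bit per variable is unknown. Here the magnitudes are unknown too, and they may span exponentially large ranges. Our walk searches signs and magnitudes together, at a cost of $e^{O(1/r)}$ per variable whatever the range.

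## 2 Background

Absolute values and inequalities between vectors are componentwise. The **hull** $\square Y$ is the smallest box containing $Y$, with $\square\emptyset=\emptyset$.

Consider constraints $f(x)\le0$ on a bounded box, an equation being written as two inequalities. Translate the expansion point to $0$, and let $[A-\Delta,A+\Delta]$ enclose the Jacobian matrix on the box. The Taylor form gives $f(x)\ge f(0)+Ax-\Delta|x|$. With $b=-f(0)$, every solution thus belongs to the set $\Sigma_1$ below.

**Definition 1 (Taylor system).** *A Taylor system consists of rational $m\times n$ matrices $A$ and $\Delta\ge0$, and a rational vector $b$. Its rows include the $2n$ bounds of the box, with zero radii. For $\rho\ge1$,*
$$\Sigma_\rho=\{x\in\mathbb R^n:\ Ax-\rho\,\Delta|x|\le b\}.$$

Inflation changes neither the box nor the linear constraints.

**Definition 2 ($r$-contractor).** *An $r$-contractor returns a possibly empty box $[x']$ such that*
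$$\square\Sigma_1\subseteq[x']\subseteq\square\Sigma_r .$$
*With tolerance $\varepsilon$, the right-hand side is replaced by $\square\Sigma_r+[-\varepsilon,\varepsilon]^n$.*

A 1-contractor is thus the exact hull. The radii $\Delta$ usually shrink in proportion to the box. Informally, an $r$-contractor then does as well as the exact hull would with derivatives evaluated on a box $r$ times wider.

**Example.** Take $f(0)=1$ and $f'\in[-1,1]$ on $[-\frac12,2]$. The Taylor constraint is $|x|\ge1$, so $\Sigma_1=[1,2]$. We have $\square\Sigma_\rho=[1/\rho,2]$ for $\rho<2$. From $\rho=2$ on, the hull is the whole domain.

Throughout, $r$ is a positive integer and $L\ge n$ denotes the bit length of the input. We use the standard facts that LPs can be solved in polynomial time, with primal and dual solutions of polynomial bit length [14].

## 3 The cost of a small inflation

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\delta_0>0$, no bounded-error algorithm decides `3SAT` with $N$ variables and $M$ clauses in time $O(2^{\delta_0(N+M)})$. The sparsification lemma [18] makes this equivalent to the usual formulation.

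The reduction rests on one observation. A chain of narrow coefficients around 1 amplifies a value as a single wide coefficient would. Unlike a wide coefficient, it cannot change a sign after inflation.

**Lemma 1.** *Given a 3-CNF formula, an integer $r\ge1$ and an integer $n\ge12r(N+M)$, one can build in time polynomial in $n$ a system of $n$ interval linear equations on $[-4,4]^n$ with a unit lower triangular matrix, such that:*

- *if the formula is satisfiable, then $\Sigma_1\ne\emptyset$;*
- *otherwise $\Sigma_r=\emptyset$.*

**Proof.** Introduce a variable $x_0$, a variable $a_j$ per Boolean variable, a chain $t_{\ell,0},\dots,t_{\ell,4r}$ per literal $\ell$, and a variable $z_C$ per clause $C$. The equations are
$$x_0=1,\qquad a_j=[-1,1]\,x_0,\qquad t_{\ell,0}=\pm a_j,$$
$$t_{\ell,i+1}=\Big[1-\frac1{2r},\,1+\frac1{2r}\Big]\,t_{\ell,i},\qquad z_C=\sum_{\ell\in C}t_{\ell,4r}-5x_0 .$$
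Here $j$ is the variable of $\ell$, and the sign is that of $\ell$. There are at most $12r(N+M)$ variables. Pad the system with variables fixed to $0$. The domain of $z_C$ expresses that $\sum_{\ell\in C}t_{\ell,4r}\in[1,9]$.

Given a satisfying assignment, set $a_j=\pm1$ accordingly. Since $(1+\frac1{2r})^{4r}\ge4$, the chain of a true literal can increase from $1$ to $3$. Keep the chain of a false literal at $-1$. Every clause sum then lies in $[1,9]$, and we have a point of $\Sigma_1$.

Conversely, take a point of $\Sigma_r$, and declare variable $j$ true iff $a_j>0$. The inflated chain coefficients lie in $[\frac12,\frac32]$, so chains preserve signs. Each clause has a positive sum, hence a literal with $t_{\ell,0}>0$. This literal is true. □

**Theorem 1 (Lower bound).** *Let $r(n)=o(n/\log n)$ be a nondecreasing positive integer function, computable in time $n^{O(1)}$. Under rETH, no $r(n)$-contractor runs in time $2^{o(n/r(n))}L^{O(1)}$, even with a tolerance and error probability $1/3$. Moreover, $\lfloor n^\alpha\rfloor$-contraction is NP-hard for every fixed rational $\alpha\in(0,1)$.*

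**Proof.** On the system of Lemma 1, an $r$-contractor returns the empty box iff the formula is unsatisfiable. Take the least $n$ with $n/r(n)\ge12(N+M)$. As $r$ is nondecreasing, $n/r(n)\le12(N+M)+1$. Hence $\log n=o(N+M)$, and the contractor would decide `3SAT` in time $2^{o(N+M)}$. For $r(n)=\lfloor n^\alpha\rfloor$, this $n$ is polynomial in $N+M$. □

## 4 A walk on the corners

### 4.1 Corners and dual weights

A **corner** is a sign vector $s\in\{\pm1\}^n$. It defines the polytope
$$P_s=\{x:\ (A-r\Delta\operatorname{diag}(s))\,x\le b\}.$$
The slopes are those of a corner Taylor form [2], with inflated radii, but the expansion point does not move. Since $\operatorname{diag}(s)x\le|x|$, we have $P_s\subseteq\Sigma_r$.

Fix an objective $c\in\{\pm e_1,\dots,\pm e_n\}$. Let $v^*$ and $v_s$ be the maxima of $c^Tx$ over $\Sigma_1$ and $P_s$, with $\max\emptyset=-\infty$. The corner $s$ is **good** if $v_s\ge v^*$, and **bad** otherwise. A good corner exists, since a point of $\Sigma_1$ lies in the polytope of its own sign vector.

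Our contractors visit some corners for each objective, collect the optimal points of their LPs, and return the hull of these points. The result is always contained in $\square\Sigma_r$. It contains $\Sigma_1$ as soon as a good corner has been visited for each objective. We may therefore assume $\Sigma_1\ne\emptyset$ in the analysis.

The LP of a bad corner indicates which signs should be changed.

**Lemma 2.** *One can compute in polynomial time an integer $R\ge2$ and, for any given corner $s$, a nonzero vector $w(s)\ge0$, with the following property. There is a single point $x$, with $1/R\le|x_i|\le R$ for all $i$, such that every bad corner satisfies*
$$\sum_i w_i(s)\,\big(|x_i|-r\,s_ix_i\big)>0. \tag{1}$$

**Proof.** If $P_s\neq\emptyset$, take a dual solution $y\ge0$ with $y^T(A-r\Delta\operatorname{diag}(s))=c^T$ and $y^Tb=v_s$. Otherwise take $y\ge0$ with $y^T(A-r\Delta\operatorname{diag}(s))=0$ and $y^Tb=-1$. Put $w(s)=\Delta^Ty$.

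Let $x^*$ be an optimal point of $\Sigma_1$ that is a vertex of the part of $\Sigma_1$ in some quadrant. Multiply $Ax^*-\Delta|x^*|\le b$ by $y^T$. The sum in (1), evaluated at $x^*$, is then at least $v^*-v_s$ in the first case and at least $1$ in the second.

All these numbers have polynomial bit length. We can thus compute an integer $H=2^{L^{O(1)}}$ such that $|x_i^*|\le H$ and $w_i(s)\le H$, and such that the sum at $x^*$ is at least $1/H$ for every bad $s$.

Let $R=2(r+1)nH^2$. Obtain $x$ from $x^*$ by moving each coordinate of modulus less than $1/R$ to a nearest point of $\{\pm1/R\}$. The sum changes by at most $nH(r+1)/R=1/(2H)$, which proves (1).

Finally, if $w(s)=0$ then $s$ is good, and we replace $w(s)$ by the all-ones vector. □

### 4.2 The contractor

Assume $10\le r\le n$, and put
$$q=\frac{r+1}{r-1},\qquad \kappa=r\lceil\log_2(rR^2)\rceil+3,\qquad T=n\kappa .$$
The state of the walk is a vector $k\in\mathbb N^n$ that counts the flips of each sign. It determines a corner and a probability vector:
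$$s_i(k)=(-1)^{k_i},\qquad p_i(k)=\frac{w_i(s(k))\,q^{-k_i}}{Z(k)},$$
where $Z(k)$ is the normalizing sum. The factor $q^{-k_i}$ acts as a guess of the magnitude of $x_i$, lowered slightly at each flip.

**Algorithm 1** `CornerWalk`

```
k ← 0
repeat T times
    solve the LP of corner s(k); record its optimal point, if any
    compute w(s(k)) and draw i with probability p_i(k)
    k_i ← k_i + 1
```

**Lemma 3.** *There are functions $\varphi_i:\mathbb N\to[0,e^{4/r}]$ whose product $\Phi(k)=\prod_i\varphi_i(k_i)$ satisfies:*

1. *$\Phi(0)=1$;*
2. *$\Phi(k)=0$ whenever $\sum_ik_i=T$;*
3. *$\sum_ip_i(k)\,\Phi(k+e_i)\ge\Phi(k)$ whenever $s(k)$ is bad.*

**Proof.** Let $x$ be the point of Lemma 2, and let $\eta=1/(r(r+1)R)$. Define
$$g_{i,j}=1+\eta\,q^j\big(|x_i|-r(-1)^jx_i\big),\qquad \varphi_i(l)=\prod_{0\le j<l}\max(g_{i,j},0).$$
Property 1 is clear. If $s=s(k)$ is bad, then
$$\sum_ip_i(k)\Phi(k+e_i)\ \ge\ \Phi(k)\sum_ip_i(k)\,g_{i,k_i}
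=\Phi(k)\Big(1+\frac{\eta}{Z(k)}\sum_iw_i(s)(|x_i|-rs_ix_i)\Big).$$
Property 3 follows from (1).

Now fix $i$ and put $\alpha_j=\eta(r+1)q^j|x_i|$. Let $j_0\in\{0,1\}$ satisfy $(-1)^{j_0}x_i<0$. Because $q(r-1)=r+1$, the factors come in pairs:
$$g_{i,j}=1+\alpha_j,\qquad g_{i,j+1}=1-\alpha_j\qquad(j=j_0,\,j_0+2,\dots). \tag{2}$$
If $j_0=1$, the initial factor $g_{i,0}$ is at most 1. A complete pair contributes $\max(1-\alpha_j^2,0)\le e^{-\alpha_j^2}$.

Let $j_1$ be the first index of the first pair that is not complete in $\varphi_i(l)$, and let $\gamma=q^4-1$. The sum of $\alpha_j^2$ over the complete pairs is geometric and equals $(\alpha_{j_1}^2-\alpha_{j_0}^2)/\gamma$. Therefore
$$\varphi_i(l)\le\exp\Big(\alpha_{j_1}-\frac{\alpha_{j_1}^2-\alpha_{j_0}^2}{\gamma}\Big)\le\exp\Big(\frac\gamma4+\frac{\alpha_{j_0}^2}{\gamma}\Big).$$
For $r\ge10$, the number $\gamma=8r(r^2+1)/(r-1)^4$ lies in $[8/r,\,12.4/r]$, and $\alpha_{j_0}\le q/r\le11/(9r)$. The exponent is thus at most $3.1/r+0.2/r\le4/r$.

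Finally, $q^r\ge2$ and $\alpha_j\ge q^j/(rR^2)$, so $\alpha_j\ge1$ for $j\ge\kappa-3$. By (2), $\varphi_i(l)=0$ for $l\ge\kappa$. If $\sum_ik_i=T$, some counter is at least $\kappa$, which proves property 2. □

**Theorem 2.** *For every Taylor system, every integer $1\le r\le n$ and every $\delta\in(0,1)$, a randomized algorithm running in time $2^{O(n/r)}L^{O(1)}\log(2/\delta)$ returns a box that is always contained in $\square\Sigma_r$, and that contains $\Sigma_1$ with probability at least $1-\delta$.*

**Proof.** If $r<10$, visit all $2^n=2^{O(n/r)}$ corners. Otherwise run `CornerWalk`, and in the analysis freeze the state at the first good corner. By Lemma 3, the expectation of $\Phi$ never decreases, so it is at least 1 after $T$ steps.

At that time $\Phi=0$ if no good corner was visited, and $\Phi\le e^{4n/r}$ in any case. A good corner is therefore visited with probability at least $e^{-4n/r}$. Run the walk $\lceil e^{4n/r}\ln(2n/\delta)\rceil$ times for each of the $2n$ objectives. Each run solves $T=L^{O(1)}$ LPs. □

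The proof applies unchanged to any rational objective $c$, so it also yields bounds on a linear cost. Theorems 1 and 2 together locate the limit of polynomial time.

**Corollary 1.** *For every fixed $C\ge1$, inflation $\lceil n/(C\log_2 n)\rceil$ is attainable in randomized polynomial time. Under rETH, no inflation $r(n)=o(n/\log n)$ as in Theorem 1 is attainable in that time.*

## 5 Reliable contractors

A reliable solver cannot accept even a small probability of discarding a solution. This section removes the randomness, at a price.

### 5.1 Following all the walks at once

We propagate the whole distribution of the walk and compress it after every step. The compression keeps low-order marginals, as in the sample spaces of Koller and Megiddo [20]. That this suffices follows from a result of Buhrman, Cleve, de Wolf and Zalka [8]:

> For $0<\varepsilon\le1/3$, there is a multilinear polynomial of degree at most $d=\min\big(n,\lceil C_0\sqrt{n\log(1/\varepsilon)}\rceil\big)$ that is within $\varepsilon$ of $t_1t_2\cdots t_n$ on $\{0,1\}^n$. Here $C_0$ is an absolute constant.

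The difference of the two polynomials is multilinear, so the bound extends to $[0,1]^n$.

**Theorem 3.** *For every Taylor system and every integer $1\le r\le n$, a deterministic $r$-contractor runs in time $L^{O(n/\sqrt r+\sqrt{n\log L})}$.*

**Proof.** Again we may assume $r\ge10$. Put $\Gamma=2^{\lceil6n/r\rceil}\ge e^{4n/r}$ and $\varepsilon=1/(4T\Gamma)$. Let $d$ be the degree above, and let $U=(n(T+1))^d$.

We maintain a nonnegative measure $\mu$ on the states, of mass at most 1. Initially it is the unit mass at $0$. Repeat the following steps $T$ times.

1. Solve the LP of $s(k)$ for every $k$ in the support of $\mu$.
2. Move the mass of each $k$ to the states $k+e_i$, in proportions $p_i(k)$.
3. Replace $\mu$ by a nonnegative measure, supported on at most $U$ of the same states, that has the same marginal on every set of $d$ counters.
4. Round each mass down to a multiple of $\varepsilon/U$.

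Step 3 asks for a basic nonnegative solution of at most $U$ linear equations, which is computable in time polynomial in their size. Step 4 keeps the bit lengths bounded. The total time is thus $(LU)^{O(1)}=L^{O(d)}$, and $d=O(n/\sqrt r+\sqrt{n\log L})$.

Apply the polynomial approximation to $t_i=e^{-4/r}\varphi_i(k_i)\in[0,1]$. It shows that $\Phi$ is uniformly within $\varepsilon\Gamma$ of a sum of functions, each depending on at most $d$ counters. Step 3 preserves the integral of such a sum, so it lowers $\int\Phi\,d\mu$ by at most $2\varepsilon\Gamma$. Step 4 lowers it by at most $\varepsilon\Gamma$.

Suppose that all visited corners are bad. By Lemma 3, step 2 does not lower the integral, and its final value is at least $1-3T\varepsilon\Gamma=1/4$. But every final state has $\sum_ik_i=T$, so the final value is $0$. Hence a good corner is visited. □

### 5.2 A polynomial convexification

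For $r=2n$, one convex polyhedral relaxation suffices. It is the lift-and-project closure [3] for the $n$ sign disjunctions. As Zhang [28] does for square matrices, we use Ball's plank theorem [4]:

> Given at most $n$ linear forms $\psi_i$ on a finite-dimensional normed space, and reals $\beta_i$, some point $\theta$ of the unit ball satisfies $|\psi_i(\theta)-\beta_i|\ge\|\psi_i\|/n$ for all $i$.

**Proposition 1.** *For every Taylor system and every $\varepsilon\in(0,1)$, a deterministic $2n$-contractor with tolerance $\varepsilon$ runs in time polynomial in $L$ and $\log(1/\varepsilon)$.*

**Proof.** Consider the cone $\mathcal C=\{(\lambda,x,v):\lambda\ge0,\ v\ge0,\ Ax-\Delta v\le\lambda b\}$. Ask for a point $\bar p=(1,\bar x,\bar v)$ that can be written, for each $i$, as $\bar p=p^{i+}+p^{i-}$, where $p^{i\pm}\in\mathcal C$ satisfies $x_i=\pm v_i$. This is one LP. It is feasible if there is some $x\in\Sigma_1$: take $\bar p=(1,x,|x|)$, with one summand equal to zero.

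Conversely, suppose that the LP is feasible. For $\|\theta\|_1\le1$, the point
$$(\lambda,x,v)=\bar p+\sum_j\theta_j\,(p^{j+}-p^{j-})$$
is a convex combination of the points $2p^{j\pm}$. It thus lies in $\mathcal C$ and has $v\le2\bar v$. Its coordinate $x_i$ is affine in $\theta$, and the coefficient of $\theta_i$ is $\bar v_i$. By Ball's theorem, some $\theta$ gives $|x|\ge\bar v/n$, hence $v\le2n|x|$.

If $\lambda>0$, then $x/\lambda\in\Sigma_{2n}$. If $\lambda=0$, the box rows force $x=0$, so $\bar v=0$ and $\bar x\in\Sigma_{2n}$.

The LP therefore proves either $\Sigma_1=\emptyset$ or $\Sigma_{2n}\ne\emptyset$. In the first case, return the empty box. In the second, add a row $\pm x_i\ge\zeta$ with zero radius and bisect on $\zeta$ to obtain each bound. □

For square systems, determinants bring the deterministic exponent within a factor $\log r$ of the randomized one. This is Theorem 4, stated and proved in Appendix A.

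## 6 Conclusion

The $2^n$ quadrants of an interval Taylor form can be traded for width of the derivatives. Accepting a factor $r$ divides the exponent by $r$, for any mix of equations and inequalities. Under rETH, no better rate is possible for $r=o(n/\log n)$, even for triangular systems on a box.

The optimal bound is proved only for a randomized contractor. For general systems, our reliable contractors are within a logarithmic factor of the best polynomial-time inflation under rETH. Their exponent for smaller $r$ is about $n/\sqrt r$ instead of $n/r$, and we leave this gap open. All results are stated in exact arithmetic, and no experiment has been run.

## A Square systems of equations

In this appendix $A$ and $\Delta$ are $n\times n$, there is no box, and $\Sigma_\rho=\{x:|Ax-b|\le\rho\Delta|x|\}$. This is the set of solutions of $\tilde Ax=b$ for $\tilde A$ in $[A]_\rho=[A-\rho\Delta,A+\rho\Delta]$ [21]. An interval matrix is **regular** if all its members are nonsingular.

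**Theorem 4.** *Let $2\le r\le n$ and $\varepsilon\in(0,1)$. In time $r^{O(n/r)}(L+\log(1/\varepsilon))^{O(1)}$, a deterministic algorithm can:*

*(a) prove one of the statements "$[A]_1$ is regular" and "$[A]_r$ is not regular";*

*(b) act as an $r$-contractor with tolerance $\varepsilon$, provided that $[A]_r$ is regular.*

In particular, inflation $\lceil n/C\rceil$ takes polynomial time for every fixed $C\ge1$. The proof shows that it suffices to enumerate the quadrants of $O(n/r)$ variables at a time, together with one convex test.

### A.1 Two tests

If $A$ is singular, (a) is settled. We may also assume that all entries of $\Delta$ are positive. Indeed, the determinant is affine in each entry. If $[A]_r$ is regular, its least absolute determinant is thus attained at a vertex matrix, and is at least $2^{-L^{O(1)}}$. Adding a suitable $2^{-L^{O(1)}}$ to all radii therefore preserves regularity.

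Let $\mathcal M=\{A^{-1}E:|E|\le r\Delta\}$. The columns of $M\in\mathcal M$ vary independently. Column $j$ has the form $B_j\xi_j$, with $\xi_j\in[-1,1]^n$ and
$$B_j=rA^{-1}\operatorname{diag}(\Delta_{1j},\dots,\Delta_{nj})$$
invertible. The matrix $[A]_1$ is regular iff $\det(I+M/r)\ne0$ for all $M\in\mathcal M$. We write $M_J$ for the principal submatrix on an index set $J$.

Call $J$ *safe* if the interval matrix with midpoint $A$, radii $r\Delta$ in the columns of $J$, and zero radii elsewhere is regular. Safety is decided by $2^{|J|}$ LPs. For each sign pattern of $x_J$, look for an $x$ with $|Ax|\le r\sum_{j\in J}\Delta_{\cdot j}|x_j|$ and $\sum_{j\in J}|x_j|=1$.

If $J$ is safe, then $\det(I+M_J)>0$ on $\mathcal M$, since $\mathcal M$ is convex and contains $0$. Expanding in principal minors shows that $2^{-|J|}\det(I+M_J\operatorname{diag}\sigma)$ is a probability distribution on $\sigma\in\{\pm1\}^J$, under which $\prod_{j\in S}\sigma_j$ has mean $\det M_S$. Hence
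$$|\det M_S|\le1\quad(S\subseteq J),\qquad \det(I+\tau M_J)=\mathbb E\prod_{j\in J}(1+\tau\sigma_j). \tag{3}$$

Put $K=\lceil100n/r\rceil+2$. If $K\ge n$, decide the regularity of $[A]_r$ with $2^n\le2^K$ LPs. Otherwise $r>100$, and we put $t=16/r<1$.

**Local test.** Check that every set of $K$ indices is safe. This takes $\binom nK2^K\le(2en/K)^K\le r^K$ LPs.

For $w>0$ and $X=(X_1,\dots,X_n)$, where each $X_j$ is positive semidefinite with unit diagonal, define
$$G(w,X)=\ln\det\Big(\operatorname{diag}(w)+t^2\sum_jw_jB_j(X_j+I)B_j^T\Big)-\sum_j\ln w_j,$$
and let $g=\inf_w\max_XG(w,X)$. Relaxations of this kind were used for determinant maximization by Nikolov and Singh [11].

**Global test.** Compute $g$ within an additive error 1, and check that the result is at most $5tn+1$.

This test is polynomial. The function $G$ is concave in $X$. It is convex in $\ln w$, because the determinant is a polynomial in $w$ with nonnegative coefficients. It is also invariant under scaling of $w$.

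We have $B_jB_j^T\succeq\beta I$ for some $\beta=2^{-L^{O(1)}}$. This gives $G\ge\ln(t^2\beta\max_jw_j/\min_jw_j)$, whereas $G\le L^{O(1)}$ at the all-ones vector. So $\ln w$ can be confined to a cube of polynomial side, on which $G$ has Lipschitz constant $2^{L^{O(1)}}$. The ellipsoid method [14], applied to the inner and then to the outer problem, approximates $g$. The minimax theorem [25] also gives $g=\max_X\inf_wG$.

### A.2 A regular $[A]_r$ passes both tests

This is clear for the local test. For the global one we adapt Gurvits' capacity argument [15]; see [1, 26] for related inequalities. We need a loss of only $e^t$ per variable.

A real polynomial is *stable* if it is zero, or has no root with all variables in the open upper half-plane. We use the following standard facts [27].

- If the matrices $C_j$ are positive semidefinite, then $\det(\sum_jz_jC_j)$ is stable and has nonnegative coefficients.
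- Stability is preserved by fixing a variable at a real value, and by differentiating in a nonnegative direction.

**Lemma 4.** *Let $p(y_1,\dots,y_n,u_1,\dots,u_n)$ be stable, with nonnegative coefficients, and affine in each $y_j$. For $0<t\le1$,*
$$\inf_{w>0}\frac{p(w,t^2w)}{\prod_jw_j}\le e^{tn}\Big[\prod_j(\partial_{y_j}+t\,\partial_{u_j})\,p\Big](0,0).$$

**Proof.** The operation $(\partial_{y_j}+t\partial_{u_j})$, followed by setting $y_j=u_j=0$, preserves the hypotheses. So does fixing variables at positive values. By induction it thus suffices to treat $p(y,u)=y\,a(u)+h(u)$, and to bound the infimum by $e^t(a(0)+t\,h'(0))$.

If $h(0)=0$, let $w\to0$. Otherwise put $\nu=h'(0)/h(0)$. For $\operatorname{Im}u>0$ we have $h(u)\ne0$. We also have $\operatorname{Im}(a(u)/h(u))\le0$, since otherwise $y=-h(u)/a(u)$ would give a forbidden root. Hence $(a/h)'(0)\le0$, that is, $a'(0)\le\nu\,a(0)$.

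For $y\ge0$, the polynomial $p(y,\cdot)$ has only negative real roots, and its logarithmic derivative at $0$ is at most $\nu$. So $p(y,u)\le p(y,0)e^{\nu u}$ for $u\ge0$, and
$$p(w,t^2w)/w\le\big(a(0)+h(0)/w\big)\,e^{\nu t^2w}.$$
Take $w=1/(t\nu)$, or let $w\to\infty$ if $\nu=0$. □

**Lemma 5.** *If $[A]_r$ is regular, then $g\le5tn$.*

**Proof.** Fix $X$. Independently for each $j$, let $\xi_j$ be the sign vector of a centered Gaussian with covariance $Y_j=(X_j+I)/2$. As in Nesterov's argument [10],
$$\mathbb E\,\xi_j\xi_j^T=\tfrac2\pi\arcsin[Y_j]\succeq\tfrac2\pi Y_j,$$
with the arcsine taken entrywise. Let $M\in\mathcal M$ have columns $m_j=B_j\xi_j$. Then $C_j=\pi\,\mathbb E\,m_jm_j^T\succeq B_j(X_j+I)B_j^T$.

Apply Lemma 4 to $p(y,u)=\det(\operatorname{diag}(y)+\sum_ju_jC_j)$. The coefficient of $\prod_{j\notin S}y_j\prod_{j\in S}u_j$ is linear in each $C_j$ with $j\in S$. By independence and the Cauchy–Binet formula, it equals $\pi^{|S|}\,\mathbb E(\det M_S)^2$. This is at most $\pi^{|S|}$ by (3). Therefore
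$$\inf_wG(w,X)\le\ln\big(e^{tn}(1+\pi t)^n\big)\le5tn.\qquad\square$$

### A.3 The tests imply that $[A]_1$ is regular

Assume that both tests succeed. Fix $M\in\mathcal M$ and put $\delta=1/r$. Let $P(z)=\det(I+zM)$, and let $P_K$ be its truncation to degree $K$. The local test bounds the truncation from below. The global test then controls the remainder by analyticity, in the spirit of Barvinok's interpolation method [5].

**Lemma 6.** $P_K(\pm\delta)\ge2^{-K-1}$.

**Proof.** As $\mathcal M=-\mathcal M$, it suffices to treat $+\delta$. Let $J$ be a uniformly random set of $K$ indices. Independently, let $V\in(0,1)$ have the Beta density
$$(K+1)\binom n{K+1}v^K(1-v)^{n-K-1}.$$
For $|S|=l\le K$, we have $\Pr(S\subseteq J)=\binom Kl/\binom nl$ and $\mathbb E\,V^{-l}=\binom nl/\binom Kl$. Consequently
$$P_K(\delta)=\mathbb E\det\big(I+(\delta/V)M_J\big).$$
By (3), this determinant is at least $2^{-K}$ when $V\ge2\delta$, and it is always at least $-(1+\delta/V)^K$. Moreover
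$$\omega:=\mathbb E\big[(1+\delta/V)^K\,\mathbf 1_{V<2\delta}\big]\le\binom n{K+1}(3\delta)^{K+1}\le\Big(\frac{3en\delta}{K+1}\Big)^{K+1}\le8^{-K-1}.$$
Since $\Pr(V<2\delta)\le\omega$, we get $P_K(\delta)\ge2^{-K}-2\omega\ge2^{-K-1}$. □

**Proof of Theorem 4.** (a) If a test fails, $[A]_r$ is not regular, by Section A.2. Suppose that both succeed, so that $g\le5tn+2$.

Write the columns of $M$ as $B_j\xi_j$. Obtain $X_j$ from $\xi_j\xi_j^T$ by raising its diagonal to 1. For $W=\operatorname{diag}(w)$ and $Q=W^{-1/2}MW^{1/2}$, we then have $\det(I+t^2QQ^T)\le e^{G(w,X)}$. The matrices $Q$ and $M$ have the same eigenvalues $\lambda_j$, and Weyl's majorant theorem [6] gives
$$\prod_j(1+t^2|\lambda_j|^2)\le\det(I+t^2QQ^T).$$
Taking the infimum over $w$, we find for $|z|=t$ that
$$|P(z)P(-z)|=\prod_j|1-z^2\lambda_j^2|\le e^{5tn+2}.$$
On the same circle, (3) gives $|P_K(z)|\le e^{tn}$.

The polynomial $D(z)=P(z)P(-z)-P_K(z)P_K(-z)$ is thus bounded by $e^{5tn+3}$ on this circle. It vanishes at $0$ to order at least $K+1$. As $\delta/t=1/16$ and $K+1\ge100n/r+3$, Schwarz's lemma yields
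$$|D(\delta)|\le e^{80n/r+3}\,16^{-K-1}<4^{-K-1}.$$
With Lemma 6, this gives $P(\delta)P(-\delta)>0$. Hence $I+M/r$ is nonsingular for every $M\in\mathcal M$, and $[A]_1$ is regular.

(b) For $\rho\le r$, the set $\Sigma_\rho$ is a continuous image of $[A]_\rho$. Its projection $I_\rho$ on coordinate $i$ is thus a compact interval containing $(A^{-1}b)_i$. By Cramer's rule, its bounds have modulus at most $2^{L^{O(1)}}$.

Consider the interval matrix with midpoint
$$\begin{pmatrix}A&-b\\ e_i^T&-\zeta\end{pmatrix}$$
and radii $\rho\Delta$ in the upper left block only. Since $[A]_\rho$ is regular, a null vector of a member must have a nonzero last coordinate. So this matrix is regular iff $\zeta\notin I_\rho$. Part (a) therefore proves either $\zeta\notin I_1$ or $\zeta\in I_r$.

Bisect on $\zeta\ge(A^{-1}b)_i$, keeping the lower end in $I_r$ and the upper end outside $I_1$. Once the ends are within $\varepsilon$ of each other, the upper end lies between $\max I_1$ and $\max I_r+\varepsilon$. Lower bounds are obtained symmetrically. □
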